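# A Short Proof and a Correction of Kim's Limit Theorem for Tree-Structured Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim (1996) derives the stochastic limit of the standardized difference of the prediction risks before and after one split. He assumes a simple regression model, a finite fourth moment of the regressor, and learning and test sets of comparable sizes. This paper gives a short proof of the convergence, at the root-$N$ rate, for a fixed split with positive limiting variance. The difference of the losses is linear in the response on each side of the split, so Chebyshev's inequality suffices. The proof also corrects the published limit, which is right only when the two sides have equal probabilities or equal variances. For a non-constant regressor and nonzero slope and noise, the result extends to the split selected by CART, with the limit formula evaluated at that split.

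**Key Words:** CART; Prediction risk; Rate of convergence; Test set method.

## 1. INTRODUCTION

A regression tree predicts a response by dividing the data into subsets and averaging the response within each subset. In the CART algorithm of Breiman, Friedman, Olshen, and Stone (1984), a large tree is grown and a subtree is then chosen by comparing estimated prediction risks. Kim (1996) proposed to standardize the difference of two such risks by its own standard error. His main result, Theorem 3.1 of that paper, concerns a single split in a simple regression model. It states that, under a fourth moment condition, his statistic $IR_{dif}$ converges to an explicit constant at the root-$N$ rate.

Kim's proof, the only one we know of, expands the variances of the two losses and their covariance separately. It uses a fitted slope, its residuals, three arrays of mixed sample moments up to order four, and three lemmas on convergence.

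In this paper we subtract the losses first. The square of the response cancels, and the statistic becomes a smooth function of sample moments of order at most two. The rate then follows from Chebyshev's inequality, and the limit from the law of total variance. The cancellation also explains why four moments are enough. Kim's expression (3.45) uses a root-$N$ rate for fourth sample moments, which a finite fourth moment does not guarantee. No such step is needed here.

The theorem cannot be proved exactly as printed, because its variance formula is in error. We prove it with the same rate and no additional hypothesis, using the correct variance, and we determine exactly when the two formulae agree. Kim's proof treats the split as non-random (see his (3.37), (3.38), and (3.47)), and so does our main theorem. Since his text describes a split chosen from the learning set, we also treat that case.

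The tools are standard. Factoring a difference of squared errors is familiar from the comparison of forecasts; see the account of the Morgan–Granger–Newbold test in Diebold and Mariano (1995), and Clark and West (2007) for nested models. Passing a rate through a smooth function of sample means is the usual delta method. Bayle, Bayle, Janson, and Mackey (2020) give general central limit theorems and consistent variance estimators for cross-validated losses and their differences, which we do not need. Bühlmann and Yu (2002) and Banerjee and McKeague (2007) studied the cube-root convergence of estimated split points, which we use only in an example.

Section 2 fixes the notation, section 3 states and discusses the results, and section 4 gives concluding remarks. Appendix 1 contains the whole proof of the main theorem. Appendix 2 proves the extension to CART's split.

## 2. NOTATION

The data are independent copies of $(X,Y)$, where

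$$Y=\beta X+\epsilon \tag{2.1}$$

and $\epsilon\sim N(0,\sigma_\epsilon^2)$ is independent of $X$. They are divided into a learning set of size $N_0$ and a test set of size $N_1$. For a function $Z$ of $(X,Y)$, we write $A_0(Z)$ and $A_1(Z)$ for its averages over these two sets.

A *split* is a half-line $H=(-\infty,c)$ or $(-\infty,c]$ with $0<P(X\in H)<1$. A case is on the left side, $L$, if $X\in H$, and otherwise on the right side, $R$. For $S=L,R$, let $I_S$ be the indicator of side $S$ and let $\pi_S=EI_S$. The mean, variance, and $a$th central moment of $X$ are $\mu_X$, $\sigma_X^2$, and $\phi_X^{(a)}$. Conditionally on side $S$ they are $\mu_S$, $\sigma_S^2$, and $\phi_S^{(a)}$. For the response, put

$$m_0=EY,\qquad m_S=E(Y\mid S)=\beta\mu_S,\qquad v_S=\operatorname{Var}(Y\mid S)=\beta^2\sigma_S^2+\sigma_\epsilon^2,$$

and let $h=m_R-m_L=\beta(\mu_R-\mu_L)$.

The prediction before the split is $d_0=A_0(Y)$. After the split it is $d_1=d_LI_L+d_RI_R$, where $d_S=A_0(YI_S)/A_0(I_S)$. The difference of the losses is

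$$\hat D=(Y-d_0)^2-(Y-d_1)^2,$$

so $A_1(\hat D)$ is the difference of the estimated prediction risks. Kim's statistic is

$$IR_{dif}=\frac{A_1(\hat D)}{\sqrt{\hat V}},\qquad \hat V=\frac{N_1}{N_1-1}\left\{A_1(\hat D^2)-A_1(\hat D)^2\right\}. \tag{2.2}$$

A quantity with a zero denominator may be given any value. In our theorems this happens with probability tending to zero. All limits are taken as $N_1\to\infty$.

## 3. MAIN RESULT AND DISCUSSION

**Theorem 3.1** Suppose that $EX^4<\infty$ and that $\delta_1<N_0/N_1<\delta_2$ for some $0<\delta_1<\delta_2<\infty$. For a fixed split, let

$$G=\pi_L\pi_Rh^2,\qquad V=G\left\{(\pi_L-\pi_R)^2h^2+4(\pi_Rv_L+\pi_Lv_R)\right\}. \tag{3.1}$$

If $V>0$, then

$$IR_{dif}=K+O_p(N_1^{-1/2}),\qquad\text{where } K=G/\sqrt V. \tag{3.2}$$

**Proof.** See Appendix 1.

Kim (1996) assumes $V_{dif}>0$ and states the limit as $G/\sqrt{V_{dif}}$, where

$$
\begin{aligned}
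V_{dif}={}&\beta^4\Big\{\phi_X^{(4)}-\overline{\phi^{(4)}}-\big(\sigma_X^4-(\overline{\sigma^2})^2\big)-4\pi_L\pi_R(\mu_R-\mu_L)\big(\phi_R^{(3)}-\phi_L^{(3)}\big)\Big\}\\
&+4\beta^2\sigma_\epsilon^2\big(\sigma_X^2-\overline{\sigma^2}\big),
\end{aligned}\tag{3.3}
$$

with $\overline{\phi^{(4)}}=\sum_S\pi_S\phi_S^{(4)}$ and $\overline{\sigma^2}=\sum_S\pi_S\sigma_S^2$. The next theorem compares the two statements.

**Theorem 3.2** If $EX^4<\infty$, then for every split

$$V_{dif}=V+2G(\pi_L-\pi_R)(v_R-v_L). \tag{3.4}$$

If $V_{dif}>0$, then $V>0$, and in that case $V_{dif}=V$ if and only if $\pi_L=\pi_R$ or $\sigma_L^2=\sigma_R^2$.

**Proof.** On side $S$, put $\Delta=m_S-m_0$ and $U=\beta(X-\mu_S)$. Then $\Delta$ equals $-\pi_Rh$ on the left and $\pi_Lh$ on the right, so $E\Delta^2=G$. Since $\beta(X-\mu_X)=\Delta+U$ and $U$ has mean zero on each side,

$$\beta^2\sigma_X^2=G+EU^2,\qquad \beta^2\overline{\sigma^2}=EU^2,$$

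$$\beta^4\big(\phi_X^{(4)}-\overline{\phi^{(4)}}\big)=E\Delta^4+6E(\Delta^2U^2)+4E(\Delta U^3).$$

The term $4E(\Delta U^3)$ cancels the third-moment term of (3.3). Hence

$$V_{dif}=\operatorname{Var}(\Delta^2)+6E(\Delta^2U^2)-2G\,EU^2+4G\sigma_\epsilon^2,$$

whereas (3.1) reads $V=\operatorname{Var}(\Delta^2)+4E(\Delta^2U^2)+4G\sigma_\epsilon^2$. The difference is

$$2\operatorname{Cov}(\Delta^2,U^2)=2\pi_L\pi_R(\pi_L^2-\pi_R^2)h^2(v_R-v_L),$$

which gives (3.4). If $V=0$, then $G=0$ or $v_L=v_R=0$, and so $V_{dif}=0$. Thus $V_{dif}>0$ implies $V>0$, hence $G>0$ and $\beta\ne0$. The last assertion now follows from (3.4). ∎

Theorem 3.1 therefore applies under Kim's hypotheses, and it gives his printed conclusion for every fixed split at which that conclusion is true. The discrepancy arises in the passage from his (3.28) to the limit, where $E(\Delta^2U^2)$ is in effect replaced by $E\Delta^2\,EU^2$ in one term. His examples all have $\pi_L=\pi_R$, so the limits computed there are unaffected.

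We next let the learning set choose the split. Let $\hat H$ be CART's split, that is, any measurable choice minimizing $A_0\{(Y-d_1)^2\}$ among half-lines that leave learning cases on both sides. We write $G(H)$ and $K(H)$ to show the dependence on the split.

**Theorem 3.3** Assume the moment and sample size conditions of Theorem 3.1. Suppose that $\beta\ne0$, that $\sigma_\epsilon>0$, and that $X$ is not almost surely constant. If $IR_{dif}$ is computed with $\hat H$, then

$$IR_{dif}=K(\hat H)+O_p(N_1^{-1/2}). \tag{3.5}$$

If $G$ has a maximizer $H^*$ that is unique up to sets of probability zero, then $IR_{dif}\to K(H^*)$ in probability. If in addition $X$ takes finitely many values, then $IR_{dif}=K(H^*)+O_p(N_1^{-1/2})$.

**Proof.** See Appendix 2.

Example 3.1 shows that the correction is needed even at the best split. Example 3.2 shows that $K(\hat H)$ in (3.5) cannot in general be replaced by a constant.

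**Example 3.1** Let $X$ take the values $-1,1,6$ with equal probabilities, let $\beta=\sigma_\epsilon=1$, and split between $1$ and $6$. Then $m_0=2$, $m_L=0$, $m_R=6$, and $G=8$. The only other split has $G=9/2$.

With these means as predictions, the difference of the losses at the three values of $X$ is $8-4\epsilon$, $-4\epsilon$, and $16+8\epsilon$. Its mean is $8$ and its variance is $(80+16+320)/3-64=224/3$, in agreement with (3.1). But (3.3) gives

$$V_{dif}=\frac{338}{3}-\frac23-\left(\frac{676}{9}-\frac49\right)+32=\frac{208}{3}.$$

So $IR_{dif}$ converges to $\sqrt{6/7}$, while the printed limit is $\sqrt{12/13}$. This holds whether the split is fixed or chosen by CART.

**Example 3.2** Let $X$ be standard exponential and let $\beta=\sigma_\epsilon=1$. For the split at $c>0$ we have $\pi_R=e^{-c}$, $m_R=c+1$, and $v_R=2$. From $EY=1$ and $\operatorname{Var}Y=2$ follow $h=c/(1-e^{-c})$ and $v_L=2-\pi_Rh^2$. Thus

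$$G=\frac{c^2}{e^c-1},\qquad K^2=\frac{G}{8+h^2(1-4e^{-c})}.$$

The derivative $G'$ has the sign of $2(1-e^{-c})-c$. This strictly concave function is zero at $0$, positive at $\log4$, and negative at $2$. So $G$ has a unique maximizer $c^*\in(\log4,2)$, where $h=2$. At $c^*$, both $h$ and $1-4e^{-c}$ are positive with positive derivatives, and $G'=0$. Therefore $K'(c^*)<0$.

For model (2.1) with $\beta\neq0$ and $\sigma_\epsilon>0$, Theorem 2.1 of Banerjee and McKeague (2007) says the following. Suppose that $EX^2<\infty$, that the best split point $c^*$ is unique, that $X$ has a density $f$ which is positive and continuously differentiable near $c^*$, and that at $c^*$

$$b=\frac{|\beta|f(c^*)}{2}-\frac{|h|f(c^*)^2}{8\pi_L\pi_R}>0.$$

Then, for CART's split point $\hat c$, the variable $N_0^{1/3}(\hat c-c^*)$ has a non-degenerate limit law.

Here $b=\pi_R/2-\pi_R/(4\pi_L)>0$, because $\pi_L>3/4$. By (3.5) and the delta method, $N_0^{1/3}\{IR_{dif}-K(c^*)\}$ also has a non-degenerate limit law. Hence $IR_{dif}-K(c^*)$ is not $O_p(N_1^{-1/2})$.

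## 4. CONCLUDING REMARKS

The proof of Theorem 3.1 uses model (2.1) only to obtain $EY^4<\infty$ and to express $m_S$ and $v_S$ in terms of $X$. The theorem therefore holds for any independent and identically distributed data with $EY^4<\infty$, if $m_S$ and $v_S$ are read as the conditional mean and variance of $Y$.

For CART's split, the root-$N$ rate refers to the value of $K$ at the split actually used. Convergence to its value at the best population split can be slower, as Example 3.2 shows.

## APPENDIX 1

We prove Theorem 3.1. Write $T\approx t$ when $T-t=O_p(N_1^{-1/2})$. If $T\approx t$ for a constant vector $t$, and $g$ is continuously differentiable near $t$, then $g(T)\approx g(t)$, since $g$ is Lipschitz near $t$. Let $D$ be $\hat D$ with $d_0,d_L,d_R$ replaced by $m_0,m_L,m_R$.

*For the rate:*

Since $EY^4<\infty$ and $N_0>\delta_1N_1$, Chebyshev's inequality gives

$$A_r(Y^jI_S)\approx E(Y^jI_S)\qquad(r=0,1;\ \ j=0,1,2;\ \ S=L,R). \tag{A.1}$$

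In particular $d_0\approx m_0$ and, as $\pi_S>0$, $d_S\approx m_S$. On side $S$ we have $\hat D=(d_S-d_0)(2Y-d_0-d_S)$. Hence, for $k=1,2$,

$$A_1(\hat D^k)=\sum_S(d_S-d_0)^k\,A_1\{(2Y-d_0-d_S)^kI_S\}. \tag{A.2}$$

The right side is a fixed polynomial in $d_0,d_L,d_R$ and the test set averages in (A.1). At the limits of these arguments, the same polynomial equals $E(D^k)$. Therefore

$$A_1(\hat D)\approx ED,\qquad \hat V\approx\operatorname{Var}D. \tag{A.3}$$

*For the limit:*

Put $\Delta_S=m_S-m_0$, so that $\Delta_L=-\pi_Rh$ and $\Delta_R=\pi_Lh$. On side $S$,

$$D=\Delta_S^2+2\Delta_S(Y-m_S),$$

which has conditional mean $\Delta_S^2$ and conditional variance $4\Delta_S^2v_S$. Thus $ED=\pi_L\Delta_L^2+\pi_R\Delta_R^2=G$. By the law of total variance,

$$
\begin{aligned}
\operatorname{Var}D&=\pi_L\pi_R(\Delta_R^2-\Delta_L^2)^2+4(\pi_L\Delta_L^2v_L+\pi_R\Delta_R^2v_R)\\
&=G(\pi_L-\pi_R)^2h^2+4G(\pi_Rv_L+\pi_Lv_R)=V.
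\end{aligned}
$$

Since $V>0$, applying $g(x,y)=x/\sqrt y$ to (A.3) gives $IR_{dif}\approx G/\sqrt V$. ∎

## APPENDIX 2

We prove Theorem 3.3 by making (A.1) uniform in the split. The following lemma uses the standard symmetrization argument (see van der Vaart and Wellner (1996), section 2.3).

**Lemma A.1** Let $(X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(X,Z)$, where $EZ^2<\infty$. Then, with $H$ ranging over all left half-lines or over all right half-lines,

$$E\sup_H\Big|\frac1n\sum_iZ_i1_H(X_i)-E\{Z1_H(X)\}\Big|\le4\sqrt{EZ^2/n}.$$

**Proof.** The supremum is measurable, since rational endpoints suffice. Replace the inner expectation by the average over an independent copy of the sample. By Jensen's inequality this cannot decrease the left side. Multiplying the $n$ resulting differences by independent random signs $\xi_i$ does not change their joint law. By the triangle inequality, the left side is therefore at most

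$$\frac2n\,E\sup_H\Big|\sum_i\xi_iZ_i1_H(X_i)\Big|.$$

Condition on the data and order the cases by $X_i$. Each sum is then a partial sum of the independent centered variables $\xi_iZ_i$. Doob's inequality, $E\max_kM_k^2\le4EM_n^2$ for a martingale $M_1,\dots,M_n$, bounds the conditional second moment of the supremum by $4\sum_iZ_i^2$. The expected supremum is thus at most $2\sqrt{nEZ^2}$. ∎

*For the sizes of the two sides:*

Put $p_S=A_0(I_S)$ and $p=\min(p_L,p_R)$. CART's split maximizes the decrease of the learning set risk,

$$\hat G(H)=\sum_Sp_S(d_S-d_0)^2=\frac{C^2}{p_Lp_R},$$

where $C=|A_0\{(Y-d_0)I_S\}|$ is the same for both sides. Let $M=A_0\{(Y-d_0)^4\}$. Hölder's inequality on the smaller side gives $C\le p^{3/4}M^{1/4}$, so $\hat G(H)\le2\sqrt{pM}$. (For related bounds linking the gain of a split to its location, see Klusowski (2020).)

Fix any split $H_0$. In probability, $\hat G(H_0)\to G(H_0)>0$ and $M\to E(Y-m_0)^4\in(0,\infty)$. With probability tending to one, $\hat G(\hat H)\ge\hat G(H_0)$, and hence

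$$p(\hat H)\ge\hat G(H_0)^2/(4M).$$

By Lemma A.1 with $Z=1$, there is therefore a $\kappa>0$ such that $\hat H$ belongs to

$$\mathcal H=\{H:\min(\pi_L,\pi_R)\ge\kappa\}$$

with probability tending to one.

*For expression (3.5):*

For a split with endpoint $c$,

$$\mu_R-\mu_L=\sum_SE\big(|X-c|\,\big|\,S\big)\ge E|X-c|\ge\tfrac12E|X-\mu_X|>0.$$

So $G$ is bounded away from zero on $\mathcal H$, and so is $V\ge4\sigma_\epsilon^2G$.

By (2.2) and (A.2), $IR_{dif}(H)$ is $\sqrt{1-1/N_1}$ times a fixed function of the averages in (A.1). This function is smooth wherever the proportions and the variance in its denominators are positive. As $H$ ranges over $\mathcal H$, the expectations in (A.1) stay in a compact subset of that region. The function thus has a single Lipschitz constant on balls of a fixed radius about these points. The same applies to $\hat G(H)$. Lemma A.1 with $Z=1,Y,Y^2$ shows that (A.1) holds uniformly in $H$. Consequently

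$$\sup_{H\in\mathcal H}|IR_{dif}(H)-K(H)|+\sup_{H\in\mathcal H}|\hat G(H)-G(H)|=O_p(N_1^{-1/2}). \tag{A.4}$$

This proves (3.5).

*For the convergence to $K(H^*)$:*

Take $\kappa$ small enough that $H^*\in\mathcal H$. Since $\hat H$ maximizes $\hat G$, (A.4) gives $G(\hat H)\to G(H^*)$ in probability. It is therefore enough to show that, for any non-random sequence $H_n\in\mathcal H$, the convergence $G(H_n)\to G(H^*)$ implies $K(H_n)\to K(H^*)$.

Every subsequence has a further subsequence that is monotone under inclusion, and its union or intersection is a split $H\in\mathcal H$. By dominated convergence, $G$ and $K$ converge along it to $G(H)$ and $K(H)$. Uniqueness forces $H=H^*$ up to a set of probability zero, so $K(H)=K(H^*)$, as required.

Finally, if $X$ takes finitely many values, then so does $K$. In that case $K(\hat H)=K(H^*)$ with probability tending to one, and (3.5) gives the last assertion. ∎
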